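\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\regret}{\mathcal R_T}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\MAS}{\mathcal O_\infty^\lambda}
\newcommand{\RPI}{\mathcal P^\lambda}
\newcommand{\Sbar}{\overline{\mathcal S}_v}
\newcommand{\Ybar}{\overline{\mathcal Y}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}

\title{\LARGE \bf A Simple Regret Proof for Robust Linear Control using
Online Gradient Descent and a Reference Governor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of a theorem of Nonhoff,
Al Torshan and M\"uller on online gradient descent combined with a
reference governor. The theorem concerns stabilizable linear systems with
compact convex constraints, bounded disturbances, a feasible
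initialization, and Lipschitz costs that are smooth and strongly convex at
steady state. For a suitable step size, it bounds the dynamic regret
linearly in the path length of the optimal references and in the
accumulated disturbance. The existing proof rests on a minimum rate of
progress of the governor, obtained from a contractive set. We need no such
rate. We use only that the governor's output travels no farther than its
input, and that the two coincide whenever the plant is near steady state.
The proof therefore also covers the ordinary, non-contractive governor.
\end{abstract}

\section{INTRODUCTION}

Online convex optimization (OCO) deals with decisions that must be taken
before their cost is revealed \cite{Zinkevich03}. When the decisions are
setpoints of a dynamical system, changing them excites transients, which
may violate constraints. A reference governor (RG) prevents this by passing
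on only as much of each change as is safe \cite{GKT95,GK99,Garone17}. The
task of a regret analysis is then to bound the cost of the resulting lag.

Nonhoff, K\"ohler and M\"uller \cite{NKM23} combined online gradient
descent (OGD) with a governor built on a $\lambda$-contractive set
\cite{Kalabic14}, and bounded the dynamic regret for linear systems.
Nonhoff, Al Torshan and M\"uller \cite{Source} extended the result to
systems with disturbances. Their central lemma, whose proof is largely
deferred to \cite{NKM23}, says that in every step the governor covers at
least a fixed fraction $\delta>0$ of the distance to its input. From this
they derive a recursion for the lag, solve it, and use the solution to
bound the distance that the governor travels. Related regret bounds are
available for governors acting on nonlinear systems \cite{NKM24} and for a
controller based on robust model predictive control \cite{NDM24}. A
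guaranteed rate of progress also drives the analysis of online inventory
control in \cite{Pineci26}, where the lag behind a moving target is treated
as a queue.

In this work, we prove \cite[Theorem~1]{Source}, for the same algorithm and
under the same assumptions, without estimating the governor's progress at
all. Two observations suffice:
\begin{enumerate}
\item The governor moves straight towards its input, so its path is no
longer than that of its input. By stability, this already bounds the
accumulated deviation of the plant from steady state.
\item The governor lags only while this deviation is at least a fixed
margin. Hence, the deviation pays for the lag.
\end{enumerate}
Each takes a few lines to prove. Together, they replace the progress lemma,
the recursion for the lag, and the subsequent estimate of the governor's
path.

The argument can be seen as a quantitative form, for moving references, of
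the classical proof that a governor reaches a constant reference in finite
time \cite{GKT95,GK99}. The path length comparison itself is an elementary
fact about pursuit, and charging a lag to the movement of a target also
appears in \cite{Pineci26}. Our contribution is to combine the two
observations into a regret proof. The other ingredients are standard and
are also used in \cite{Source}: feasibility of holding the reference, the
tracking estimate for OGD (compare \cite{Mokhtari16}), and summability of a
stable impulse response. We include their proofs.

Sections~\ref{sec:setting} and~\ref{sec:algorithm} recall the problem and
the controller of \cite{Source}. Section~\ref{sec:analysis} contains the
proof. Section~\ref{sec:example} gives an example in which the
non-contractive governor stalls although the regret bound holds, and
Section~\ref{sec:conclusion} summarizes.

\textit{Notation:} We write $\mathbb N=\{0,1,\dots\}$, $\norm{\cdot}$ for
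the Euclidean norm and its induced matrix norm, and $\rho(\cdot)$ for the
spectral radius. The closed ball of radius $a$ about the origin is
$\mathbb B_a$. The symbols $\oplus$, $\ominus$ and $\Pi_{\mathcal S}$ stand
for Minkowski sum, Pontryagin difference and Euclidean projection onto
$\mathcal S$.

\section{SETTING}\label{sec:setting}

The plant and its constraints are
\begin{align*}
x_{t+1}&=Ax_t+Bu_t+B_ww_t,\\
y_t&=C_ox_t+Du_t+D_ww_t\in\mathcal Y,
\end{align*}
with measured state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and
disturbance $w_t$. The assumptions are numbered as in \cite{Source}.

\begin{ass}\label{ass:stab}
There is a matrix $K$ for which $A_K:=A+BK$ satisfies $\rho(A_K)<1$.
\end{ass}
\begin{ass}
$\mathcal Y$ is a compact convex neighborhood of the origin.
\end{ass}
\begin{ass}
All $w_t$ lie in a compact convex neighborhood $\mathcal W$ of the origin.
\end{ass}

Fix such a $K$ and write $u_t=v_t+Kx_t$, where $v_t$ is the applied
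reference. Put $S_K:=(I-A_K)^{-1}B$, $C:=C_o+DK$ and $G:=CS_K+D$. The
deviation from steady state, $e_t:=x_t-S_Kv_t$, satisfies
\begin{equation}\label{eq:error}
x_{t+1}-S_Kv_t=A_Ke_t+B_ww_t,
\end{equation}
and $y_t=Gv_t+Ce_t+D_ww_t$.

The cost function $L_t(u,x)$ is revealed after $u_t$ has been chosen. Its
value at the steady state belonging to $v$ is
$L_t^s(v):=L_t(v+KS_Kv,S_Kv)$.

\begin{ass}\label{ass:cost}
There are $l_L,\alpha_v,l_v>0$ such that every $L_t$ is $l_L$-Lipschitz on
$\mathcal Z:=\{(u,x):C_ox+Du\in\mathcal Y\}$, and every $L_t^s$ is
$\alpha_v$-strongly convex with $l_v$-Lipschitz gradient on
$\mathcal S_v:=\{v:Gv\in\mathcal Y\ominus D_w\mathcal W\}$.\footnote{In
\cite{Source}, the set $\mathcal Z$ and the comparator in the regret are
displayed in the coordinates $(v,x)$. We write both in the coordinates
$(u,x)=(v+Kx,x)$, which is how they are used in the proof of
\cite[Theorem~1]{Source}.}
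\end{ass}

\section{THE ROBUST OCO-RG CONTROLLER}\label{sec:algorithm}

\subsection{Admissible set of the reference governor}

Fix $\lambda\in(\rho(A_K),1]$. The controller of \cite{Source} has
$\lambda<1$, while $\lambda=1$ gives the ordinary governor. Predictions are
made with the system
\begin{equation}\label{eq:pred}
\epsilon_{k+1}=\lambda^{-1}(A_K\epsilon_k+B_w\omega_k),
\qquad\omega_k\in\mathcal W.
\end{equation}

\begin{defn}\label{def:MAS}
The maximal output admissible set $\MAS$ (compare \cite{Gilbert91})
consists of the pairs $(v,e)$ such that every solution of \eqref{eq:pred}
with $\epsilon_0=e$ satisfies
\[
Gv+C\epsilon_k+D_w\omega_k\in\mathcal Y\quad\text{for all }k\in\mathbb N.
\]
\end{defn}

This set is an intersection of affine preimages of $\mathcal Y$, so it is
closed and convex.

\subsection{Constraint tightening}

Let $\Ybar$ be compact and convex with
$0\in\Ybar\subseteq\operatorname{int}\mathcal Y$, and fix $\varepsilon>0$
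with $\Ybar\oplus\mathbb B_\varepsilon\subseteq\mathcal Y$. Let $\RPI$ be a
robust positively invariant set, that is, a nonempty set which no solution
of \eqref{eq:pred} leaves. References are restricted to the closed convex
set
\[
\Sbar:=\{v:\{Gv\}\oplus C\RPI\oplus D_w\mathcal W\subseteq\Ybar\}.
\]
As in \cite{Source}, we have $0\in\RPI$.\footnote{This is no restriction.
Passing to the closure of $\RPI$ affects neither invariance nor $\Sbar$,
and the closure contains $0$ because the solutions of \eqref{eq:pred} with
$\omega_k\equiv0$ tend to $0$.} In particular, $\mathcal S_v$ contains
$v+h$ whenever $v\in\Sbar$ and $\norm{Gh}\le\varepsilon$. The optimal
reference at time $t$ is
\[
\eta_t:=\arg\min_{v\in\Sbar}L_t^s(v).
\]

\subsection{The OCO-RG scheme}

\noindent\fbox{\parbox{.95\linewidth}{
\underline{Algorithm 1 (from \cite{Source})}

\smallskip
Start with $v_0=r_0$ and $u_0=v_0+Kx_0$. For $t\ge1$:

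\smallskip
[S1] Set
$r_t=\Pi_{\Sbar}\big(r_{t-1}-\gamma\nabla L^s_{t-1}(r_{t-1})\big)$.

\smallskip
[S2] Set $v_t=v_{t-1}+\alpha_t(r_t-v_{t-1})$, with the largest
$\alpha_t\in[0,1]$ for which $(v_t,x_t-S_Kv_t)\in\MAS$.

\smallskip
[S3] Apply $u_t=v_t+Kx_t$.
}}

\smallskip
\begin{ass}\label{ass:init}
$r_0\in\Sbar$ and $(r_0,x_0-S_Kr_0)\in\MAS$.
\end{ass}

\section{THEORETICAL ANALYSIS}\label{sec:analysis}

We first check that the tightening leaves a margin around the steady states
and that the algorithm is well defined.

\begin{lem}\label{lem:feas}
Let Assumptions~\ref{ass:stab}--\ref{ass:init} hold, and choose $\mu>0$
with $\mu\sup_{k\in\mathbb N}\norm{C(A_K/\lambda)^k}\le\varepsilon$. Then
\begin{equation}\label{eq:margin}
\Sbar\times\mathbb B_\mu\subseteq\MAS.
\end{equation}
Moreover, [S2] always has a solution, and $r_t,v_t\in\Sbar$,
$(v_t,e_t)\in\MAS$ and $y_t\in\mathcal Y$ for all $t\in\mathbb N$.
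\end{lem}
\begin{proof}
The supremum is finite since $\rho(A_K)<\lambda$. A solution of
\eqref{eq:pred} starting at $e$ is the sum of $(A_K/\lambda)^ke$ and a
solution starting at $0$, and the latter stays in $\RPI$. For $v\in\Sbar$
and $\norm e\le\mu$, all predicted outputs therefore lie in
$\Ybar\oplus\mathbb B_\varepsilon\subseteq\mathcal Y$. This is
\eqref{eq:margin}.

Suppose that $v_t\in\Sbar$ and $(v_t,e_t)\in\MAS$, as is true for $t=0$.
Definition~\ref{def:MAS} gives $y_t\in\mathcal Y$ and, after a shift by one
step, $(v_t,\lambda^{-1}(A_Ke_t+B_ww_t))\in\MAS$. Since also
$(v_t,0)\in\MAS$, convexity and \eqref{eq:error} yield
$(v_t,x_{t+1}-S_Kv_t)\in\MAS$. Thus the value $0$ is feasible in [S2] at
time $t+1$, and a largest value exists because $\MAS$ is closed. Then
$(v_{t+1},e_{t+1})\in\MAS$, and $v_{t+1}\in\Sbar$ because it lies between
$v_t$ and $r_{t+1}\in\Sbar$.
\end{proof}

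The next lemma contains the two observations on which the proof rests.

\begin{lem}\label{lem:RG}
Let Assumptions~\ref{ass:stab}--\ref{ass:init} hold. For all
$t,T\in\mathbb N$,
\begin{gather}
\sum_{s=1}^T\norm{v_s-v_{s-1}}\le\sum_{s=1}^T\norm{r_s-r_{s-1}},
\label{eq:path}\\
v_t=r_t\quad\text{or}\quad\norm{e_t}\ge\mu.\label{eq:either}
\end{gather}
\end{lem}
\begin{proof}
Since $v_s$ lies on the segment from $v_{s-1}$ to $r_s$,
\begin{align*}
&\norm{v_s-v_{s-1}}=\norm{r_s-v_{s-1}}-\norm{r_s-v_s}\\
&\quad\le\norm{r_s-r_{s-1}}+\norm{r_{s-1}-v_{s-1}}-\norm{r_s-v_s}.
\end{align*}
Summing and using $v_0=r_0$ gives \eqref{eq:path}.

If $v_t\ne r_t$, then $t\ge1$ and $\alpha_t<1$. If in addition
$\norm{e_t}<\mu$, then a slightly larger value than $\alpha_t$ is feasible
by \eqref{eq:margin}, contrary to [S2]. This proves \eqref{eq:either}.
\end{proof}

For [S1], we need only the textbook contraction property of a projected
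gradient step \cite[Theorem~2.2.14]{Nesterov18}.

\begin{lem}\label{lem:GD}
Let Assumptions~\ref{ass:stab}--\ref{ass:init} hold, let
$0<\gamma\le2/(\alpha_v+l_v)$, and put $\kappa:=1-\gamma\alpha_v\in[0,1)$.
Then $\norm{r_{t+1}-\eta_t}\le\kappa\norm{r_t-\eta_t}$ for all
$t\in\mathbb N$.
\end{lem}
\begin{proof}
If $L_t^s$ is twice continuously differentiable, the map
$F(v):=v-\gamma\nabla L_t^s(v)$ has a symmetric Jacobian with spectrum in
$[1-\gamma l_v,1-\gamma\alpha_v]\subseteq[-\kappa,\kappa]$ on $\Sbar$, so
it is $\kappa$-Lipschitz there. The general case follows by mollifying
$L_t^s$ and passing to the limit. (Mollification preserves $\alpha_v$ and
$l_v$ near $\Sbar$, since $\mathcal S_v$ contains a uniform neighborhood of
$\Sbar$.) Finally, $\Pi_{\Sbar}$ is nonexpansive,
$r_{t+1}=\Pi_{\Sbar}F(r_t)$, and $\eta_t=\Pi_{\Sbar}F(\eta_t)$ by
optimality.
\end{proof}

We can now bound the dynamic regret
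\[
\regret:=\sum_{t=0}^T\big(L_t(u_t,x_t)-L_t^s(\eta_t)\big).
\]
For $\lambda<1$, the following result is \cite[Theorem~1]{Source}.

\begin{thm}\label{thm}
Let Assumptions~\ref{ass:stab}--\ref{ass:init} hold, and let
$\rho(A_K)<\lambda\le1$ and $0<\gamma\le2/(\alpha_v+l_v)$. There are
$c_0,c_\eta,c_w>0$, independent of the horizon and of the sequences of
costs and disturbances, such that Algorithm~1 satisfies
\[
\regret\le c_0+c_\eta\sum_{t=1}^T\norm{\eta_t-\eta_{t-1}}
+c_w\sum_{t=0}^{T-1}\norm{w_t}
\]
for all $T\in\mathbb N$.
\end{thm}
\begin{proof}
Denote the two sums in the statement by $P$ and $W$, and let
\[
Q:=\sum_{t=0}^T\norm{r_t-\eta_t},\qquad E:=\sum_{t=0}^T\norm{e_t}.
\]

First, we bound $\regret$ by $Q$ and $E$. Let $M$ be the linear map
$(v,e)\mapsto(u,x)$ given by $x=S_Kv+e$ and $u=v+Kx$, and put
$\ell:=l_L\norm M$. Definition~\ref{def:MAS} with $k=0$ and $\omega_0=0$
shows that $M\MAS\subseteq\mathcal Z$. As $(\eta_t,0)\in\MAS$,
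Assumption~\ref{ass:cost} gives
\begin{equation}\label{eq:lip}
L_t(M(v,e))-L_t^s(\eta_t)\le\ell\big(\norm{v-\eta_t}+\norm e\big)
\end{equation}
for all $(v,e)\in\MAS$. For $v\in\Sbar$ and $e=0$, the left-hand side is at
least $\frac{\alpha_v}{2}\norm{v-\eta_t}^2$ by strong convexity and
optimality of $\eta_t$. Hence every point of $\Sbar$ lies within distance
$d:=2\ell/\alpha_v$ of $\eta_t$. In both cases of \eqref{eq:either}, it
follows that
\[
\norm{v_t-\eta_t}\le\norm{r_t-\eta_t}+\frac d\mu\norm{e_t}.
\]
Summing \eqref{eq:lip} along the trajectory now yields
\begin{equation}\label{eq:R}
\regret\le\ell Q+\ell(1+d/\mu)E.
\end{equation}

Second, we bound $E$ by $Q$ and $W$. By \eqref{eq:error},
\[
e_t=A_Ke_{t-1}-S_K(v_t-v_{t-1})+B_ww_{t-1}.
\]
Lemma~\ref{lem:GD} gives $\norm{r_{t+1}-r_t}\le2\norm{r_t-\eta_t}$, so
$\sum_{t=1}^T\norm{v_t-v_{t-1}}\le2Q$ by \eqref{eq:path}. When the
recursion is unrolled, $e_0$ and each forcing term contribute to $E$ at
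most their norm times $c_A:=\sum_{k\ge0}\norm{A_K^k}<\infty$. Thus
\begin{equation}\label{eq:E}
E\le c_A\big(\norm{e_0}+2\norm{S_K}Q+\norm{B_w}W\big).
\end{equation}

Third, we bound $Q$ by $P$. We have $\norm{r_0-\eta_0}\le d$ and, by
Lemma~\ref{lem:GD},
\[
\norm{r_t-\eta_t}\le\kappa\norm{r_{t-1}-\eta_{t-1}}
+\norm{\eta_t-\eta_{t-1}}.
\]
Summing gives $Q\le d+\kappa Q+P$, that is,
\begin{equation}\label{eq:Q}
Q\le(d+P)/(\gamma\alpha_v).
\end{equation}

With $c:=\ell c_A(1+d/\mu)$, inequalities \eqref{eq:R}--\eqref{eq:Q} prove
the claim for
\[
c_\eta=\frac{\ell+2c\norm{S_K}}{\gamma\alpha_v},\qquad
c_0=c\norm{e_0}+c_\eta d,
\]
and any positive $c_w\ge c\norm{B_w}$.
\end{proof}

The difference from \cite{Source} lies in the order of the estimates.
There, $\sum\norm{v_t-\eta_t}$ is bounded first, which is why a rate
$\alpha_t\ge\delta$ is needed, and the path length of $v_t$ and the sum $E$
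are deduced from it. Here, \eqref{eq:path} bounds that path length for
arbitrary $\alpha_t\in[0,1]$. This gives $E$ directly, and
\eqref{eq:either} then accounts for the lag.

The parameter $\lambda$ enters our constants only through $\mu$. A value of
$\mu$ that is admissible in Lemma~\ref{lem:feas} for some
$\lambda_0>\rho(A_K)$ remains so for all $\lambda\in[\lambda_0,1]$. The
constants can therefore be kept fixed as $\lambda\to1$.

\section{NUMERICAL EXAMPLE}\label{sec:example}

The following example, which can be checked by hand, shows that a lower
bound on $\alpha_t$ is not implicit in the proof. Consider
\[
x_{t+1}=-\tfrac12x_t+\tfrac32u_t,\qquad
y_t=(x_t+u_t,\,u_t)\in[-5,5]^2,
\]
with $B_w=0$, $D_w=0$ and $\mathcal W=[-1,1]$. Take $K=0$, $\RPI=\{0\}$,
$\Ybar=[-4.8,4.8]^2$ and $\lambda\in(\frac12,1]$. Then $S_K=1$ and
$\Sbar=[-2.4,2.4]$, and $\mu=0.2$ is admissible for every such $\lambda$.
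Let $L_t(u,x)=\frac12(u-2.4)^2$, $\gamma=1$ and $x_0=r_0=0$. All hypotheses
of Theorem~\ref{thm} hold, and $r_t=2.4$ for $t\ge1$.

At $t=1$ we have $x_1=0$. For a candidate $v\in[0,2.4]$, the first
predicted output is $(2-(-2\lambda)^{-k})v$. It is nonnegative and largest
at $k=1$, so $v_1=10\lambda/(4\lambda+1)$. At $t=2$ we have
$x_2=\frac32v_1$, and the constraint $x_2+v_2\le5$ forces
\[
\alpha_2=\frac{v_2-v_1}{2.4-v_1}\le\frac{5-2.5v_1}{2.4-v_1}
=\frac{25(1-\lambda)}{12-2\lambda}.
\]
Any uniform lower bound $\delta$ on $\alpha_t$ is thus at most
$\frac52(1-\lambda)$. The path length coefficient obtained in
\cite{Source}, which contains a factor $1/\delta$, diverges as
$\lambda\to1$. For $\lambda=1$ the governor stalls at $t=2$, and no
positive $\delta$ exists. Theorem~\ref{thm} nevertheless holds with one set
of constants for all $\lambda\in(\frac12,1]$.

\section{CONCLUSION}\label{sec:conclusion}

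We have proved the regret bound of \cite{Source} under its original
assumptions, replacing the analysis of the governor's rate of progress by
(i) a telescoping triangle inequality and (ii) the maximality of the
governor's step. The margin provided by the constraint tightening suffices
for the bound, and the admissible set need not be contractive.

The proof of Lemma~\ref{lem:RG} uses the plant only through
Lemma~\ref{lem:feas} and the continuity of the steady-state map. It would
be interesting to see whether it also shortens the nonlinear analysis of
\cite{NKM24}.

\end{document}
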